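# On the Independence of SAT Witnesses Drawn from One Cell

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SAT sampler UniGen2 gains much of its speed by returning several witnesses from one cell of a random XOR hash. Its guarantees concern these witnesses one at a time. We ask on which formulae they are jointly independent, and answer up to a constant factor in the number of samples. Suppose a cell of expected size $K$ is defined by at least 16 random XORs, and each of its witnesses is kept with probability $k/K$. Let $s$ count the new witnesses in the affine span of a truly independent sample. For every formula, the total variation distance of the kept witnesses from an independent sample is bounded on both sides by constant multiples of $\mathsf E\min\{1,sk/K\}$. The sample defining $s$ has expected size $k/2$ in the lower bound and $1024k$ in the upper bound. In this sense, the only obstacle to independence is that XORs of witnesses may be witnesses. We derive bounds for UniGen2 itself, and show that in the worst case a cell supplies $(1+o(1))\log_2K$ asymptotically independent samples as $K\to\infty$.

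## 1 Introduction

In constrained-random verification, a design is simulated on random stimuli that satisfy a given set of constraints. The usual calculations of coverage, and of confidence in a measured failure rate, assume that the stimuli are both uniform and independent. Research on hashing-based SAT samplers has concentrated on the first assumption, since separate runs of a sampler provide the second.

Separate runs are wasteful, however. A hashing-based sampler uses random XOR constraints to select a small *cell* of witnesses, enumerates the cell with a SAT solver, and discards all but one of its elements. Chakraborty, Fremont, Meel, Seshia, and Vardi [4] proposed keeping a constant fraction of the cell. Their algorithm, UniGen2, needs only a constant expected number of SAT calls per sample. They accepted a weaker independence guarantee in return, and showed that the probability of finding a bug remains good.

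This leaves open when independence is actually lost. The answer must depend on the formula. If all assignments are witnesses, a cell is an affine subspace, and a few of its points determine the rest. If the witnesses are affinely independent, they enter the cell independently. The 3-wise independence of XOR hashing, on which the analysis in [4] rests, does not distinguish these cases.

There is one evident obstacle. The XOR of an odd number of witnesses from a cell satisfies the same hash constraints, so if it is a witness, it lies in that cell too. Our main result is that, up to a constant factor in the number of samples, this is the only obstacle. Informally, $k$ samples from a cell of size $K$ are nearly independent if and only if $\Theta(k)$ independent witnesses typically generate far fewer than $K/k$ new witnesses in this way. The result holds for every formula and every hash with at least 16 XORs, and its constants are absolute.

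In particular, the entire cell can be used as an independent sample when $1024K$ independent witnesses rarely generate a new one. The cost is then $1+1/K$ SAT calls per sample. We also prove upper and lower bounds for the output of UniGen2, and determine the worst-case number of independent samples in a large cell, including the leading constant.

## 2 Notation and Preliminaries

Let $F$ be a Boolean formula with a sampling set $S$ of $n$ variables. We write $R$ for the set of witnesses of $F$ projected onto $S$, and put $N=|R|$.

We identify an assignment $x$ with the vector $(1,x)\in\mathbb F_2^{n+1}$, so that affine relations among assignments become linear relations. For $u\subseteq R$, let $\bar u$ be the sum of the elements of $u$. A *circuit* is a minimal linearly dependent subset of $R$. Every circuit has sum zero and at least four elements. For $t\subseteq R$, define

$$s(t)=|(R\cap\operatorname{span}t)\setminus t|.$$

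This is the number of new witnesses obtainable by XORing an odd number of elements of $t$.

We use the hash family $H_{xor}(n,m)$ of [4,10], whose coefficients are independent uniform bits. A random cell of this family has the distribution of

$$\{x\in R:\xi_1(x)=\dots=\xi_m(x)=0\},$$

where the $\xi_i$ are independent uniformly random linear functionals on $\mathbb F_2^{n+1}$. Its expected size is $K=2^{-m}N$. It contains a given subset of $R$ of rank $j$ with probability $2^{-mj}$. We always take $m\ge1$.

Our model of an *independent sample* is the set $R_\lambda$ that contains each witness independently with probability $\lambda$. Given that its size is $j$, it is a uniformly random $j$-subset. Listed in random order, it is then within $j^2/(2N)$ of $j$ i.i.d. uniform witnesses. All distances between distributions are total variation distances.

## 3 Related Work

Bellare, Goldreich, and Petrank [2] obtained exactly uniform generation from highly independent hash functions. Gomes, Sabharwal, and Selman [10] and Chakraborty, Meel, and Vardi [5] developed practical samplers based on XOR constraints, and Delannoy and Meel [6] showed that such constraints suffice for arbitrarily small tolerances. These algorithms return one witness per cell. For UniGen2, Theorems 2 and 3 of [4] bound the probability that a given witness appears in the output, also conditionally on other calls. We know of no earlier characterization of when the witnesses from one cell are jointly independent.

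A separate line of work studies cell sizes under linear hashing. It includes bounds on the largest cell [1,11], on the balance of all cells [7,12], and on the tail of a fixed cell [3,14]. We need to control the distribution of the cell as a set. Combining known witnesses to guess new ones is the idea behind QuickSampler [8], and $s$ measures the yield of a linear version of that heuristic.

Our proof borrows an idea from Samorodnitsky [15], who bounded the weight enumerator of a linear code by the expected nullity of a random set of coordinates. Lemma 3 is an elementary variant of his inequality. We also cover an unlikely increasing event by a family of small total weight, as in the work on the Kahn–Kalai conjecture [9,13]. The general theorems there lose a logarithmic factor in the density. We construct the cover directly and use the linear structure to avoid that loss.

## 4 Sampling a Batch from a Cell

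Algorithm 1 isolates the step that we wish to study. It takes a number $m$ of XORs and a retention probability $r\in(0,1]$.

**Algorithm 1** SampleBatch$(F,S,m,r)$

1. Draw $h\in H_{xor}(n,m)$ and $\alpha\in\{0,1\}^m$ uniformly.
2. Enumerate the cell $\{x\in R:h(x)=\alpha\}$.
3. Keep each element of the cell independently with probability $r$.
4. **return** the set of kept elements.

We call the output a *batch*. It has expected size $k=rK$ and costs $K+1$ SAT calls in expectation. Each witness belongs to it with probability exactly $p=r2^{-m}$, so it can differ from $R_p$ only through dependence. We write $\Delta(m,r)$ for the distance between the batch and $R_p$.

The subroutine GenerateSamples of UniGen2 differs in two ways. It tries fresh cells with $\mathrm{hashBits}-2$, $\mathrm{hashBits}-1$ and $\mathrm{hashBits}$ XORs, in some order, until one has size in $[\mathrm{loThresh},\mathrm{hiThresh})$. It then returns a uniformly random subset of that cell with exactly loThresh elements. If no cell qualifies, it fails.

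## 5 Analysis

This section states our results, and the Appendix contains their proofs. For a given $r$, define

$$\sigma(\lambda)=\mathsf E\min\{1,\ r\,s(R_\lambda)\}.$$

This quantity depends only on independent samples from $R$ and involves no hashing. Our main theorem shows that it controls $\Delta$ from both sides.

**Theorem 1.** *For all $F$ and $S$, all $m\ge16$ and all $r\in(0,1]$, with $p=r2^{-m}$,*

$$\tfrac1{10}\,\sigma(p/2)\ \le\ \Delta(m,r)\ \le\ 17\,\sigma(1024p).$$

The criterion is simplest when the whole cell is returned. Let $\nu(\lambda)=\Pr[s(R_\lambda)\ge1]$.

**Theorem 2.** *For all $F$ and $S$ and all $m\ge16$,*

$$\nu(2^{-m})\ \le\ \Delta(m,1)\ \le\ 17\,\nu(2^{10-m}).$$

Whether $s(t)\ge1$ is decided by one SAT call, on $F$ conjoined with XOR constraints describing the span of $t$ and clauses blocking $t$. If this call is rarely satisfiable for an independent sample of expected size $1024K$, then no test can reliably tell an entire cell from an independent sample.

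Next we turn to UniGen2. Let $\nu_j$ be the probability that $s(t)\ge1$ for a uniformly random $j$-subset $t$ of $R$.

**Theorem 3.** *Run GenerateSamples with fixed parameters $\mathrm{hashBits}=q\ge18$, $\mathrm{loThresh}=a$ and $\mathrm{hiThresh}=b$, and any fixed order of hash counts. Suppose it succeeds with probability $P>0$. Let $\delta$ be the distance between its output, conditioned on success, and a uniformly random $a$-subset of $R$. Then*

$$\frac a{3b}\,\nu_{\lfloor a/2\rfloor}-\frac{ab}N\ \le\ \delta\ \le\ \frac{17}P\sum_{i=q-2}^q\nu(2^{10-i}).$$

The experiments of [4] use $a=11$ and $b=64$, for which $\delta\ge\nu_5/18-704/N$. We have not optimized the factor $2^{10}$ in the upper bound, and do not expect that bound to be numerically useful on those benchmarks.

Finally, we determine how many samples can be taken from a cell when nothing is known about the formula.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$ and let $K\to\infty$.*

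1. *If $k\le(1-\varepsilon)\log_2K$, then $\Delta(m,r)\to0$, uniformly over all formulae.*
2. *If $k\ge(1+\varepsilon)\log_2K$, every assignment is a witness, and $n\ge2k$, then $\Delta(m,r)\to1$.*

## 6 Examples

Suppose a stimulus consists of a one-hot opcode and some data bits, subject to arbitrary constraints, and that no opcode accounts for more than a fraction $\tau$ of the witnesses. Witnesses with distinct opcodes span no new witness. Hence $\nu(\lambda)\le\tau(\lambda N)^2/2$, and Theorem 2 gives $\Delta(m,1)=O(\tau K^2)$ for $m\ge16$.

Now take $L$ opcodes and $d$ unconstrained data bits, with $d$ large. By the bound above, the whole cell is nearly independent when $K\ll\sqrt L$. This example rules out two simpler criteria.

**Checking the rank of the cell.** Two witnesses in the cell share an opcode only if some nonzero data difference is annihilated by all the $\xi_i$. This has probability less than $2^{d-m}=K/L$. For $\sqrt L\ll K\ll L$, the cell therefore has distinct opcodes with high probability, while an independent sample repeats one. So $\Delta(m,1)\to1$, although the cell is almost always linearly independent.

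**Counting circuits.** The expected number of four-element circuits in the cell is of order $K^3/L$. For $L^{1/3}\ll K\ll\sqrt L$ this tends to infinity, although $\Delta(m,1)\to0$. The circuits occur in rare, large clusters. Controlling such clusters for an arbitrary formula is the main work in the proof of Theorem 1.

## 7 Conclusion

Taking many samples from one XOR cell need not cost independence. For hashes with at least 16 XORs, we showed that the loss is governed by the number of new witnesses spanned by an independent sample, up to a constant factor in the size of that sample. A large cell always supports about $\log_2K$ nearly independent samples, and on some formulae it supports all $K$. We leave open whether the factor 1024 in Theorem 1 can be brought close to 1.

# APPENDIX

## A Detailed Proofs

Section A.1 derives the theorems from lemmas about random spans, circuits and SampleBatch, which are proved in Sections A.2, A.3 and A.4 respectively.

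We use the following notation throughout. Put $w(t)=(1-r)^{s(t)}$ if $t$ is linearly independent, with $0^0=1$, and $w(t)=0$ otherwise. For $\lambda\in(0,1)$, put

$$\eta(\lambda)=1-\mathsf E\,w(R_\lambda),\qquad\beta(\lambda)=\frac\lambda{r(1-\lambda)}.$$

We omit the argument $\lambda$ when it is clear.

### A.1 Proofs of the Theorems

*Proof of Theorem 1.* The lower bound is Lemma 9. For $\lambda=1024p$ we have $\beta\le1/63$. Lemmas 8 and 1 then give $\Delta\le16\eta\le16(1+2/63)\sigma(\lambda)\le17\sigma(\lambda)$. ∎

*Proof of Theorem 2.* When $r=1$ we have $\sigma=\nu$, so the upper bound follows from Theorem 1. Every cell $t$ has $s(t)=0$, which gives the lower bound. ∎

*Proof of Theorem 3.* For the upper bound, replace the three cells by independent samples $R_{2^{-i}}$. This changes the law of the output, including failure, by at most $D=\sum_{i=q-2}^q\Delta(i,1)$. By symmetry, the modified output has the uniform law $U$ on $a$-subsets when conditioned on success.

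For a family $E$ of $a$-subsets, consider the function equal to $1_E-U(E)$ on successful outputs and to $0$ on failure. Its values lie in an interval of length 1, and its mean for the modified algorithm is zero. Its mean for the original algorithm is therefore at most $D$. Thus $P\delta\le D$, and Theorem 2 applies.

For the lower bound, let $j=\lfloor a/2\rfloor$ and choose a random $j$-subset $t$ of the output. Let $E$ now be the event that $s(t)<b$ and the rest of the output meets $\operatorname{span}t$. For a uniformly random $a$-subset,

$$\Pr[E]\le b\,\frac{a-j}{N-j}\le\frac{ab}N.$$

For GenerateSamples conditioned on success, $s(t)\ge1$ has probability at least $\nu_j-\delta$. Condition on such a $t$ and on the accepted cell. The cell contains all witnesses spanned by $t$, so $s(t)<b$. Any one of the new witnesses is in the output with probability at least $(a-j)/b\ge a/(2b)$. Hence

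$$\delta\ge\frac a{2b}(\nu_j-\delta)-\frac{ab}N.$$

The claim follows because $1+a/(2b)\le3/2$. ∎

*Proof of Theorem 4.* In the first case, Chebyshev's inequality gives $|R_p|\le(1-\varepsilon/2)\log_2K$ with probability $1-o(1)$. Since $s(t)\le2^{|t|}$, we then have $r\,s(R_p)\le kK^{-\varepsilon/2}$. So $\sigma(p)\to0$ uniformly in $R$, and Lemma 10 gives $\Delta\to0$.

In the second case, the cell is empty or an affine subspace. By Markov's inequality, with probability $1-o(1)$ it has at most $K^{1+\varepsilon/2}$ elements, and hence rank at most $1+(1+\varepsilon/2)\log_2K$. The batch size has mean $k$ and, by pairwise independence, variance at most $k$. The batch is therefore linearly dependent with probability $1-o(1)$.

On the other hand, $|R_p|\le3k/2$ with probability $1-o(1)$, and a random $j$-subset of $R$ is linearly dependent with probability at most $2^{j-n}$. Since $n\ge2k$, the set $R_p$ is linearly dependent with probability $o(1)$. ∎

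### A.2 Analysis of Random Spans

In this section $\lambda\in(0,1)$ is arbitrary. Fix an order on $R$.

**Lemma 1.** $\eta\le(1+2\beta)\,\sigma(\lambda)$.

*Proof.* We have $1-w(t)\le\min\{1,rs(t)\}$ unless $t$ is linearly dependent and $rs(t)<1$. From each such exceptional $t$, delete the first element that lies in a circuit of $t$, obtaining $t'$.

The span is unchanged, so $s(t')=s(t)+1$ and $rs(t')<2$. A given $t'$ thus arises from at most $s(t')\le(2/r)\min\{1,rs(t')\}$ sets $t$. Each has $\lambda/(1-\lambda)$ times the probability of $t'$. The exceptional sets therefore have total probability at most $2\beta\sigma(\lambda)$. ∎

The next lemma shows that a sample is unlikely to span a prescribed vector without also spanning other witnesses.

**Lemma 2.** *For every nonzero $z\in\mathbb F_2^{n+1}$, we have $\mathsf E\big[w(R_\lambda)\,1\{z\in\operatorname{span}R_\lambda\}\big]\le\beta$.*

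*Proof.* If $t$ is linearly independent and spans $z$, then exactly one subset of $t$ has sum $z$. Delete the first element of that subset from $t$, obtaining $t'$. Then $z\notin\operatorname{span}t'$.

Fix $t'$ and let $J=|R\cap(z+\operatorname{span}t')|$. The deleted element is one of these $J$ witnesses. The other $J-1$ lie in $\operatorname{span}t$ but not in $t$, so $w(t)\le(1-r)^{J-1}$. The sets $t$ leading to $t'$ thus contribute at most

$$\Pr[R_\lambda=t']\,\frac\lambda{1-\lambda}\,J(1-r)^{J-1}\le\beta\Pr[R_\lambda=t'],$$

because $Jr(1-r)^{J-1}$ is a binomial probability. Summing over $t'$ completes the proof. ∎

**Lemma 3.** *Let $G$ be a positive function on the subsets of a finite set $R$, with $G(t)\le G(t\cup\{x\})\le2G(t)$ for all $t$ and $x$. Then*

$$\mathsf E[G(R_{\lambda/2})]\cdot\mathsf E[1/G(R_\lambda)]\le1.$$

*Proof.* We use induction on $|R|$, the empty case being trivial. Fix $x\in R$. Let $b_0$ and $b_1$ be the expectations of $1/G(R_\lambda)$ given that $x$ is absent and present, respectively. Then $\rho=b_1/b_0\in[1/2,1]$. By induction, the corresponding conditional expectations of $G(R_{\lambda/2})$ are at most $1/b_0$ and $1/b_1$. The product is therefore at most

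$$\Big(1+\frac{\lambda(1-\rho)}{2\rho}\Big)\big(1-\lambda(1-\rho)\big)\le1-\lambda^2(1-\rho)^2\le1.\qquad∎$$

Together, Lemmas 2 and 3 show that adding witnesses to a point of a small set rarely leads back to that set.

**Lemma 4.** *Suppose $\eta\le1/4$. For every nonempty $B\subseteq\mathbb F_2^{n+1}$ with $\beta|B|\le1$,*

$$\sum_{u\subseteq R}(\lambda/2)^{|u|}\,|B\cap(B+\bar u)|\le4|B|.$$

*Proof.* Let $G(t)=|B|^{-1}\sum_{u\subseteq t}|B\cap(B+\bar u)|$. We must show that $\mathsf E\,G(R_{\lambda/2})\le4$.

Each vector in $\operatorname{span}t$ is the sum of the same number $c$ of subsets of $t$. Letting $A$ range over the cosets of $\operatorname{span}t$, we obtain for $x\notin t$

$$G(t)=\frac c{|B|}\sum_A|A\cap B|^2,\qquad G(t\cup\{x\})-G(t)=\frac c{|B|}\sum_A|A\cap B|\,|(A+x)\cap B|.$$

By Cauchy–Schwarz, $G$ satisfies the hypothesis of Lemma 3.

For the following expectations, evaluate $w$ and $G$ at $R_\lambda$. Since $c=1$ whenever $w>0$, Lemma 2 gives

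$$\mathsf E[wG]\le1+\frac\beta{|B|}\sum_{z\ne0}|B\cap(B+z)|\le1+\beta|B|\le2.$$

Hence $(1-\eta)^2=(\mathsf Ew)^2\le\mathsf E[wG]\,\mathsf E[w/G]\le2\,\mathsf E[1/G]$. Lemma 3 now yields $\mathsf E\,G(R_{\lambda/2})\le2/(1-\eta)^2\le4$. ∎

### A.3 Analysis of Circuits

In this section $m\ge16$ and $\lambda=1024p$, and we assume $\eta<1/16$. Put $\theta=\lambda/32$ and $\kappa=8\beta$. Since $\lambda\le1/64$, we have

$$2p=\theta/16,\qquad\theta\le\kappa\le1/4,\qquad r\kappa/\theta\le261,\qquad2^m\kappa\le8323.\tag{1}$$

We define *regular* and *critical* subsets of $R$ by induction on size. The empty set is regular. A set of size $\ell\ge1$ is a *candidate* if it is linearly independent and all its proper subsets are regular. A candidate $u$ of size $\ell$ is critical if

$$\theta^\ell\cdot\#\{\text{candidates of size $\ell$ with sum }\bar u\}>\kappa,$$

and is regular otherwise.

Singletons are regular by (1). Every linearly independent set is regular or contains a critical set, since a minimal non-regular subset is a candidate. Define

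$$f_j(z)=\theta^j\cdot\#\{\text{regular sets of size $j$ with sum }z\}.$$

By construction,

$$f_0(z)=1\{z=0\},\qquad f_j(z)\le\kappa\quad(j\ge1).\tag{2}$$

Critical sets account for the clusters of circuits seen in Section 6. We first show that they have small total weight. Let $\mathcal C_\ell$ be the family of critical sets of size $\ell$.

**Lemma 5.** *For every $\ell$, we have $\theta^\ell|\mathcal C_\ell|\le4\eta$.*

*Proof.* Assume $\mathcal C_\ell$ is nonempty. We choose a subfamily $\mathcal F$ and write $\mu=\theta^\ell|\mathcal F|$. If $\theta^\ell|\mathcal C_\ell|\le1/2$, take $\mathcal F=\mathcal C_\ell$. Otherwise, list $\mathcal C_\ell$ so that sets with equal sums are consecutive, and take the shortest initial segment with $\mu\ge1/4$. In both cases $\mu\le1/2$. It suffices to prove $\mu\le4\eta$, as this also excludes the second case.

Let $T=\{\bar u:u\in\mathcal F\}$. Each element of $T$ accounts for more than $\kappa$ of the weight $\mu$, except possibly the last one in the second case, where $\kappa\le\mu$. Hence

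$$\kappa|T|\le2\mu\le1.\tag{3}$$

Define $D_j(y)=\sum_{z\in T}f_j(y+z)$ and $Y_j=\{y:D_j(y)>4^{-j}\}$. By (2) and (3), $D_j\le1$ for all $j\ge0$. We claim that

$$\sum_{y\in Y_j}D_j(y)\le|T|\qquad(j\ge2).\tag{4}$$

Take any $Y\subseteq Y_j$ with $|Y|\le|T|$, and put $B=T\cup Y$. By (3), $\beta|B|\le1$. Lemma 4 gives

$$\sum_{y\in Y}D_j(y)\le16^{-j}\sum_{|u|=j}(\lambda/2)^j\,|B\cap(B+\bar u)|\le8\cdot16^{-j}|T|\le4^{-j}|T|.$$

If $|Y|=|T|$, this contradicts the definition of $Y_j$. So $|Y_j|<|T|$, and taking $Y=Y_j$ proves (4).

Now let $X=32^{-\ell}\,\#\{u\in\mathcal F:u\subseteq R_\lambda\}$, so that $\mathsf EX=\mu$. A pair $u,u'\in\mathcal F$ with intersection $v$ contributes $\theta^{2\ell-|v|}32^{-|v|}$ to $\mathsf EX^2$. If $v\neq\emptyset$, then $u'\setminus v$ is regular and its sum lies in $\bar v+T$. Therefore

$$\mathsf EX^2\le\mu^2+\sum_{u\in\mathcal F}\theta^\ell\sum_{\emptyset\ne v\subseteq u}32^{-|v|}D_{\ell-|v|}(\bar v).$$

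A term of the inner sum is at most $2^{-\ell}$ if $|v|\ge\ell/2$. The same holds if $|v|<\ell/2$ and $\bar v\notin Y_{\ell-|v|}$. All these terms together contribute at most $\mu$.

For the remaining terms, fix $a=|v|$ with $1\le a<\ell/2$, and put $j=\ell-a\ge2$. Both $v$ and $u\setminus v$ are regular. So $\theta^\ell$ times the number of pairs $(u,v)$ with $\bar v=y$ is at most $f_a(y)D_j(y)$. By (2)–(4), the terms with this value of $a$ contribute at most

$$32^{-a}\sum_{y\in Y_j}f_a(y)D_j(y)^2\le32^{-a}\kappa|T|\le2\mu\cdot32^{-a}.$$

Thus $\mathsf EX^2\le\mu^2+\mu+2\mu/31\le2\mu$, and $\Pr[X>0]\ge(\mathsf EX)^2/\mathsf EX^2\ge\mu/2$.

On the other hand, $X>0$ implies that $R_\lambda$ spans an element of $T$, and $0\notin T$. By Lemma 2 and (3),

$$\Pr[X>0]\le\eta+\beta|T|\le\eta+\mu/4.$$

Comparing the two bounds gives $\mu\le4\eta$. ∎

Call a circuit *light* if all its proper subsets are regular. Let $\mathcal L_\ell$ be the family of light circuits with $\ell+1$ elements.

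**Lemma 6.** *For every $\ell$, we have $r\theta^\ell|\mathcal L_\ell|\le280\,(33/32)^\ell\,\eta$.*

*Proof.* Assume $\mu=r\theta^\ell|\mathcal L_\ell|$ is positive. For each $Z\in\mathcal L_\ell$, choose $x_Z\in Z$ and put $u_Z=Z\setminus\{x_Z\}$. Independently of $R_\lambda$, mark each witness independently with probability $r$. Let

$$X=32^{-\ell}\,\#\{Z\in\mathcal L_\ell:u_Z\subseteq R_\lambda\text{ and $x_Z$ is marked}\}.$$

Then $\mathsf EX=\mu$. If $X>0$, then $R_\lambda$ is linearly dependent or spans a marked witness outside itself. This has probability exactly $\eta$, so $\Pr[X>0]\le\eta$.

Consider a pair $Z,Z'$ with $u_Z\cap u_{Z'}=v$. Its contribution to $\mathsf EX^2$ is $r\theta^\ell32^{-|v|}$ times a factor, which is $\theta^{\ell-|v|}$ if $x_{Z'}=x_Z$ and $r\theta^{\ell-|v|}$ otherwise. Fix $Z$ and $v$, and sum this factor over $Z'$.

- If $x_{Z'}=x_Z$, then $u_{Z'}\setminus v$ is regular with sum $x_Z+\bar v$. By (2), these $Z'$ give at most $1$.
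- If $x_{Z'}\ne x_Z$ and $v\ne\emptyset$, then $Z'\setminus v$ is a regular set of size $\ell+1-|v|\ge1$ with sum $\bar v$. These $Z'$ give at most $r\kappa/\theta\le261$.
- If $x_{Z'}\ne x_Z$ and $v=\emptyset$, these $Z'$ give at most $\mu$.

Since $\sum_{v\subseteq u_Z}32^{-|v|}=(33/32)^\ell$, we get $\mathsf EX^2\le\mu^2+262(33/32)^\ell\mu$. Hence

$$\eta\ge\frac\mu{\mu+262(33/32)^\ell}.$$

Rearranging and using $\eta<1/16$ proves the lemma. ∎

### A.4 Analysis of SampleBatch

For $0\le i\le m$, let $A_i=\{x\in R:\xi_1(x)=\dots=\xi_i(x)=0\}$. For $i<m$, form $W_i$ by keeping each element of $A_i$ independently with probability $2^{i+1}p$.

**Lemma 7.** $\Delta(m,r)\le\sum_{i=0}^{m-1}\Pr[W_i\text{ contains a circuit}]$.

*Proof.* Form $H_i$ by keeping each element of $A_i$ independently with probability $2^ip$. Then $H_0$ is distributed as $R_p$, and $H_m$ as the batch.

The set $H_i$ is distributed as a uniformly random subset of $W_i$, and $H_{i+1}$ as $W_i\cap\ker\xi_{i+1}$. Given a linearly independent $W_i$, these two distributions coincide. Summing over $i$ proves the lemma. ∎

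**Lemma 8.** *If $m\ge16$, then $\Delta(m,r)\le16\,\eta(1024p)$.*

*Proof.* The claim is trivial if $\eta\ge1/16$, so we may use Section A.3. A circuit $Z$ has rank $|Z|-1$, and hence

$$\Pr[Z\subseteq W_i]=2^i(2p)^{|Z|}.\tag{5}$$

Let $\Gamma(z)$ be the sum of $(2p)^{|U|}$ over all nonempty sets $U$ that have sum $z$ and are disjoint unions of critical sets. Put $\Gamma=\sum_z\Gamma(z)$. By Lemma 5 and (1),

$$\sum_{u\text{ critical}}(2p)^{|u|}\le4\eta\sum_{\ell\ge2}16^{-\ell}=\frac\eta{60},\qquad\text{so}\qquad\Gamma\le e^{\eta/60}-1\le\frac\eta{59}.$$

In each circuit $Z$, fix a maximal family of disjoint critical subsets, and let $U$ be its union. We bound the sum in Lemma 7 separately for three kinds of circuit.

**Case 1:** $U=\emptyset$. Then $Z$ is light. By (5) and Lemma 6, these circuits contribute at most

$$2^m\sum_{\ell\ge3}(2p)^{\ell+1}|\mathcal L_\ell|=2\sum_{\ell\ge3}16^{-\ell}\,r\theta^\ell|\mathcal L_\ell|\le560\,\eta\sum_{\ell\ge3}(33/512)^\ell\le\eta.$$

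**Case 2:** $\emptyset\ne U\ne Z$. The set $Z\setminus U$ is nonempty and linearly independent, and has no critical subset. It is therefore regular, and its sum is $\bar U$. By (5), (2) and (1), these circuits contribute at most

$$2^m\sum_z\Gamma(z)\sum_{j\ge1}16^{-j}f_j(z)\le\frac{2^m\kappa}{15}\,\Gamma\le555\,\Gamma.$$

**Case 3:** $U=Z$. The family has at least two members, since critical sets are linearly independent. Split $Z$ into one member and the union of the others. Both parts have the same nonzero sum $z$.

For a fixed $z$, equation (5) shows that $W_i$ contains such a circuit with probability at most $2^i\Gamma(z)^2$. This probability is also at most $2^{-i}$, because the event forces $\xi_1(z)=\dots=\xi_i(z)=0$. We use the first bound when $2^i\Gamma(z)\le1$ and the second otherwise. Each of the resulting geometric series sums to at most $2\Gamma(z)$. These circuits therefore contribute at most $4\Gamma$.

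Altogether, $\Delta\le\eta+559\,\Gamma\le11\eta$. ∎

**Lemma 9.** *If $m\ge16$, then $\Delta(m,r)\ge\sigma(p/2)/10$.*

*Proof.* Given a set $t$, form $t'$ by keeping each element independently with probability $1/2$. Let $J=|(t\setminus t')\cap\operatorname{span}t'|$.

Suppose $t$ is the batch. Given the cell and $t'$, each other element of the cell belongs to $t$ independently with probability $r'=r/(2-r)\ge r/2$. The cell contains all witnesses spanned by $t'$. So, given $t'$, the variable $J$ has law $\mathrm{Bin}(s(t'),r')$. If instead $t=R_p$, then $t'$ is distributed as $R_{p/2}$, and $J$ has conditional law $\mathrm{Bin}(s(t'),p')$ with $p'=p/(2-p)\le2^{-16}r$.

The two laws of $(t',J)$ are within $\Delta$ of each other, as are the two laws of $t'$. The triangle inequality gives

$$\mathsf E\,d_{TV}\big(\mathrm{Bin}(s,r'),\mathrm{Bin}(s,p')\big)\le2\Delta,\qquad s=s(R_{p/2}).$$

The Hellinger affinity of the two Bernoulli laws is at most $1-(\sqrt{r'}-\sqrt{p'})^2/2\le1-0.24r$. The affinity of the binomial laws is its $s$-th power. Since total variation distance is at least one minus the affinity, the distance inside the expectation is at least

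$$1-e^{-0.24rs}\ge\tfrac15\min\{1,rs\}.\qquad∎$$

The last lemma avoids the change of density when $k$ is small compared with $\sqrt K$.

**Lemma 10.** *If $r\le1/2$, then $\Delta(m,r)\le3\sigma(p)+k^2/K$.*

*Proof.* Let $t$ be linearly independent. The cell contains $t$ with probability $2^{-m|t|}$. Given this event, the expected number of its other elements is at most $s(t)+2^{-m}(N-|t|)$. By Jensen's inequality, the batch equals $t$ with probability at least

$$p^{|t|}(1-r)^{s(t)+2^{-m}(N-|t|)}\ \ge\ \Pr[R_p=t]\;w(t)\,e^{-r^2K}.$$

Here we used $\ln(1-r)\ge-r-r^2$ and $e^{-p}\ge1-p$. The last expression is also a lower bound for linearly dependent $t$, where $w(t)=0$. Summing over $t$ gives

$$\Delta\le1-(1-\eta(p))\,e^{-r^2K}\le\eta(p)+k^2/K.$$

Finally, $\beta(p)\le1$, so Lemma 1 gives $\eta(p)\le3\sigma(p)$. ∎
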